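# Sharp Thresholds for Basis Pursuit and Non-Negative Recovery with Sparse Random Combinatorial Matrices at Constant Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A\in\{0,1\}^{m\times n}$ have independent columns, each uniform among the vectors with $d$ ones. Experiments have suggested that basis pursuit has the same phase transition for $A$ as for a Gaussian matrix, which needs about $2K\ln(n/K)$ measurements for a $K$-sparse signal. We locate the transition when $K\to\infty$ and the load $Kd/m$ tends to a constant $\lambda>0$. Our thresholds are exact up to a factor $1\pm\epsilon$ whenever $d$ lies between a sufficiently large constant and $2^K$. For a fixed support and sign pattern, the threshold is $cK\ln(n/K)$, where $c$ is given by an entropy problem for Poisson variables. For non-negative signals, $c=1/\mathbf E[L\ln(L/\lambda)]$ with $L\sim\mathrm{Poisson}(\lambda)$, which is about $1.724$ at $\lambda=4/3$. For balanced signs, $c\approx1.951$ at $\lambda=1$. Thus sparse binary matrices can strictly outperform Gaussian ones, and the Donoho–Tanner curve is not their phase transition for any large fixed $d$. For $1/\mathrm e\le\lambda\le1/2$, we also find the threshold for recovering all non-negative $K$-sparse signals simultaneously. At $\lambda=1/\mathrm e$ it is $\mathrm eK\ln(n/K)$, half of the Donoho–Tanner bound for Gaussian matrices, and a confined non-negative matching pursuit attains it. Above both thresholds, recovery by linear programming is stable under noise.

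## I. Introduction

A basic task in compressed sensing is to find a $K$-sparse vector $x\in\mathbb R^n$ from

$$y=Ax,\tag{1}$$

where $A$ has $m<n$ rows. The standard convex decoder is basis pursuit (BP):

$$\min\|x'\|_1\quad\text{s.t.}\quad Ax'=y.\tag{2}$$

For Gaussian $A$, the behavior of BP is known precisely. Donoho and Tanner [2] showed that, when $n/K$ is large, recovery of a fixed signal changes from failure to success at about $2K\ln(n/K)$ measurements. They also showed that about $2\mathrm eK\ln(n/K)$ measurements suffice for all $K$-sparse signals at once. Neither constant changes if the signal is known to be non-negative. In the proportional regime, the transition for a fixed signal is the same for broad classes of dense random matrices [3], [4].

Less is known about sparse binary matrices, which are much cheaper to store and apply. Berinde et al. [5] proved that expander matrices allow recovery by BP from $O(K\ln(n/K))$ measurements. They also reported experiments in which the transition agrees with the Gaussian curve. Further sufficient conditions come from minimal expansion [6], from linear programming decoding of LDPC codes [7], and from refined expansion estimates [8]. To our knowledge, none of these conditions has a matching converse.

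Zhao, Wen, Yang, and Ma [1] studied *sparse random combinatorial matrices*, whose columns are independent and uniform among the binary vectors with $d$ ones. Their confined orthogonal matching pursuit (OMP) first discards every column that meets a zero of $y$. With $d=m/(\mathrm eK)$, their analysis recovers one given signal without cancellations from about $\mathrm eK\ln n$ measurements. They observe that their bound is loose, and they use it as a guide for choosing $d$. This leaves a natural question. How many measurements do these matrices really need, and how does the answer depend on $d$?

We answer this question for BP and for non-negative recovery. All results assume that $K\to\infty$, that $Kd/m\to\lambda\in(0,\infty)$, and that $d$ lies between a large constant and $2^K$. Near the thresholds this means that $d$ has order $\ln(n/K)$. The contributions are as follows.

- We determine the threshold of BP for a fixed signal, at every load $\lambda$ and every proportion of positive entries (Theorem 1). It has a closed form for non-negative signals and for balanced signs. In both cases it falls on either side of the Gaussian threshold, depending on $\lambda$.
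- For $1/\mathrm e\le\lambda\le1/2$, we show that the threshold for recovering all non-negative $K$-sparse signals is $K\ln(n/K)/(\lambda\ln(1/\lambda))$ (Theorem 2). The degree $d=m/(\mathrm eK)$ of [1] therefore gives a uniform guarantee at $\mathrm eK\ln(n/K)$ measurements, and for that degree the constant $\mathrm e$ cannot be lowered.
- Above these thresholds, we prove error bounds under noise that do not depend on the magnitudes of the nonzero entries (Corollary 3).

Several ideas come from earlier work. Dyer, Füredi, and McDiarmid [9] showed that entropy decides whether a point lies in a random dense $0/1$-polytope, and Kaibel [10] found entropy thresholds for faces of fixed dimension. In our setting the faces have growing dimension and the vertices are sparse. The half-space depth of a single point is then too small to give the right answer, so we estimate the depth of the whole affine hull of the face (Lemma 4). Our use of expansion to handle a few violated dual constraints is in the spirit of [11]. Lemma 5 is a variant of the list-disjunctness bound in group testing [12]. The factor $1/\mathrm e$ in Lemma 6 is a simple Poisson anti-concentration bound of the kind studied in [13].

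Sec. II describes the recovery algorithms. Sec. III states the thresholds, Sec. IV evaluates them, and Sec. V concludes. The longer proofs are in the appendices.

*Notation:* $A$ is always a random combinatorial matrix, $A_j$ is its $j$-th column, and $a$ is an independent random column with the same law. We put $p=d/m$. The support of $A_j$ is $\mathcal N(j)$, and $\mathcal N(J)=\bigcup_{j\in J}\mathcal N(j)$. The positive and negative entries of $x$ are indexed by $\Omega_+$ and $\Omega_-$, and $\Omega=\Omega_+\cup\Omega_-$. A sign $s\in\{+,-\}$ is identified with $\pm1$. We write $h_S$ and $A_S$ for restrictions to an index set $S$, $\mathbf 1$ for the all-ones vector, and $[t]_\pm=\max\{\pm t,0\}$.

## II. Recovery Algorithms

### A. The Confined Set and Non-Negative Solutions

Every column of $A$ has sum $d$, so every solution of $Ax'=y$ satisfies $\sum_jx'_j=\sum_jx_j$. If $x\ge0$, it follows that $\|x'\|_1\ge\|x\|_1$, with equality exactly when $x'\ge0$. Hence, for non-negative $x$, the following three sets coincide:

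- the minimizers of (2);
- the non-negative solutions of (1);
- the minimizers of non-negative least squares.

**Definition 1 (The confined set [1]).** $\Gamma=\{j:\mathcal N(j)\subseteq\operatorname{supp}(y)\}$.

Every non-negative solution of (1) is supported on $\Gamma$.

### B. Confined Non-Negative OMP

The following algorithm combines the preprocessing of [1] with the non-negative OMP of [14].

**Algorithm 1.** Compute $\Gamma$, and set $\Lambda=\emptyset$, $\hat x=0$, and $r=y$. While $r\ne0$, perform these steps.

1. *Identification:* choose $j\in\Gamma$ that maximizes $A_j^Tr$.
2. *Augmentation:* add $j$ to $\Lambda$.
3. *Estimation:* let $\hat x$ minimize $\|y-Ax'\|_2$ over $x'\ge0$ supported on $\Lambda$.
4. *Residual update:* set $r=y-A\hat x$.

Suppose that $x\ge0$. Optimality in step 3 gives $A_j^Tr\le0$ for $j\in\Lambda$ and $\|r\|_2^2=r^Ty=\sum_{j\in\Omega}x_jA_j^Tr$. A nonzero residual therefore always produces a new index. Algorithm 1 stops within $|\Gamma|$ iterations at a non-negative solution, and it returns $x$ whenever that solution is unique.

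## III. Analysis of the Recovery Thresholds

Throughout, $K\to\infty$, and $m,n,d$ are functions of $K$ with

$$\frac{Kd}{m}\to\lambda\in(0,\infty),\qquad d_0\le d\le2^K,\qquad n\ge K.\tag{3}$$

Each statement holds for a sufficiently large constant $d_0$ that depends only on the fixed parameters of that statement. In particular, $d$ may stay bounded. Note that $p\to0$. An event holds *with high probability* (w.h.p.) if its probability tends to 1.

### A. The Row Profile of the Support

A sign pattern $(\Omega_+,\Omega_-)$ has *type* $\alpha\in(0,1]$ if $|\Omega|=K$ and $|\Omega_+|/K\to\alpha$. When $\alpha=1$, we require $\Omega_-=\emptyset$. Put $\lambda_+=\alpha\lambda$ and $\lambda_-=(1-\alpha)\lambda$. For a row $i$, let

$$L_s(i)=\sum_{j\in\Omega_s}A_{i,j},\qquad L(i)=(L_+(i),L_-(i)),\qquad |L(i)|=L_+(i)+L_-(i).$$

**Definition 2 (Limiting profile).** Let $L=(L_+,L_-)$ be a pair of non-negative integer random variables with means $\lambda_+,\lambda_-$ and finite second moments. We say that $A_\Omega$ has *limiting profile* $L$ if, in probability, $\max_i|L(i)|/K\to0$ and

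$$\frac1m\sum_{i=1}^m\phi(L(i))\to\mathbf E[\phi(L)]$$

for every function $\phi$ of at most quadratic growth.

When $\lambda_s>0$, we write $\ell_s=L_s/\lambda_s$ and regard it as a function of $L$.

**Lemma 1.** Fix a non-random sign pattern of type $\alpha$.

(a) $A_\Omega$ has a limiting profile $L$ in which $L_+$ and $L_-$ are independent Poisson variables.

(b) For each bounded $\phi$ and each $\delta>0$, w.h.p.

$$\sum_s\sum_{j\in\Omega_s}\Big|\frac1d\sum_{i\in\mathcal N(j)}\phi(L(i))-\mathbf E[\ell_s\phi]\Big|\le\delta K.$$

**Lemma 2.** For all $r,\theta>0$ there is $\eta=\eta(\lambda,r,\theta)>0$ with the following property. If $n\le K\mathrm e^{rd}$, then w.h.p. all $h\in\mathbb R^n$ and all $S$ with $|S|\le\eta K$ satisfy

$$\|h_S\|_1\le\theta\|h\|_1+\frac2d\|Ah\|_1.$$

*Proof of Lemmas 1 and 2:* See Appendix A.

### B. The Recovery Exponent

A *density* is a function $g\ge0$ of $L$ with $\mathbf E[g]=1$. Its relative entropy is $H(g)=\mathbf E[g\ln g]$.

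**Definition 3 (The recovery exponent).** For $\alpha=1$, put $D(L)=H(\ell_+)$. For $\alpha<1$, put

$$D(L)=\inf\ \max\{H(g_+),H(g_-)\},\tag{4}$$

where the infimum runs over densities $g_\pm$ and weights $\omega_\pm\ge0$ such that

$$\omega_++\omega_-=1,\qquad\omega_+(g_+-\ell_+)=\omega_-(g_--\ell_-).\tag{5}$$

For the Poisson profile of Lemma 1, we write $D(\lambda,\alpha)$ and define

$$c(\lambda,\alpha)=\frac1{\lambda D(\lambda,\alpha)}.$$

The definition has a simple interpretation. The columns in $\Omega_s$ distribute their ones over the rows according to $\ell_s$. Roughly a fraction $\mathrm e^{-dH(g)}$ of the other columns distribute theirs according to $g$. Condition (5) says that two such families can replace the support columns at no extra cost in the $\ell_1$ norm.

**Lemma 3 (Closed forms).** We have $0<D(\lambda,\alpha)<\infty$, and

$$D(\lambda,1)=\frac1\lambda\mathbf E\Big[L_+\ln\frac{L_+}\lambda\Big].\tag{6}$$

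For $\alpha=1/2$, let $V=(L_+-L_-)/\lambda$, and let $\rho>0$ solve $\mathbf E\sqrt{\rho^2+V^2}=1$. Then

$$D(\lambda,\tfrac12)=\ln\rho+\mathbf E\big[V\operatorname{arsinh}(V/\rho)\big].\tag{7}$$

*Proof:* See Appendix B.

The next lemma is the main step in both converses. It says that every candidate dual certificate is violated by a random column with probability at least about $\mathrm e^{-dD(L)}$.

**Lemma 4 (Depth of the support).** Suppose that $A_\Omega$ has limiting profile $L$, not necessarily Poisson, and fix $\epsilon>0$. Then w.h.p. every $z\in\mathbb R^m$ with $A_j^Tz=s$ for all $j\in\Omega_s$ and both signs $s$ satisfies

$$\max_s\ \mathbb P_a\{s\,a^Tz\ge1\}\ge\mathrm e^{-(D(L)+\epsilon)d}.$$

*Proof:* See Appendix C.

### C. Recovery of a Fixed Signal

**Theorem 1 (Threshold of BP).** Assume (3). Fix $\epsilon>0$ and a non-random sign pattern of type $\alpha$, and let $D=D(\lambda,\alpha)$.

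(a) If $\ln(n/K)\le(D-\epsilon)d$, then w.h.p. every $x$ with this sign pattern and every $\hat x\in\mathbb R^n$ satisfy

$$\|\hat x-x\|_1\le C\Big(\big[\|\hat x\|_1-\|x\|_1\big]_++\frac1d\|A(\hat x-x)\|_1\Big),\tag{8}$$

where $C=C(\lambda,\alpha,\epsilon)$. In particular, $x$ is the unique minimizer of (2).

(b) If $\ln(n/K)\ge(D+\epsilon)d$, then w.h.p. no $x$ with this sign pattern is the unique minimizer of (2).

*Proof:* See Appendix D.

Since $d=(\lambda+o(1))m/K$, Theorem 1 can be restated in terms of measurements. For every $\epsilon>0$, under (3), BP succeeds w.h.p. if $m\ge(1+\epsilon)m^*$ and fails w.h.p. if $m\le(1-\epsilon)m^*$, where

$$m^*=c(\lambda,\alpha)\,K\ln(n/K).\tag{9}$$

*Remark 1:* Jensen's inequality gives $D(\lambda,1)>-\ln(1-\mathrm e^{-\lambda})$. The right-hand side is the exponential rate at which the confined set removes columns. The difference is the gain from using the nonzero measurements as well as the zeros.

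Because $d$ may be fixed, Theorem 1 also applies when $K$, $m$, and $n$ are proportional.

**Corollary 1 (The Gaussian curve is not universal).** Consider either non-negative signals or signals of type $1/2$. For every sufficiently large fixed $d$, there are limiting ratios $(m/n,K/m)$ strictly above the corresponding Donoho–Tanner curve at which BP succeeds w.h.p. There are also ratios strictly below that curve at which BP fails w.h.p.

*Proof:* Along both Gaussian curves, $(K/m)\ln(n/m)\to1/2$ as $m/n\to0$ [2]. Take $m=Kd/\lambda$ and $n=\lfloor K\mathrm e^{rd}\rfloor$. As $d$ increases, the limiting value of $m/n$ tends to 0 and that of $(K/m)\ln(n/m)$ tends to $\lambda r$.

At $\lambda=1$, formulas (6) and (7) give $\lambda D\approx0.573$ and $0.513$. Choose $r$ with $1/2<\lambda r<\lambda D$ and apply Theorem 1(a). At $\lambda=1/4$, they give $\lambda D\approx0.388$ and $0.426$. Choose $r$ with $\lambda D<\lambda r<1/2$ and apply Theorem 1(b). ∎

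### D. Recovery of All Non-Negative Signals

We now allow the support to depend on $A$. Any $K$ columns cover at most $Kd$ rows, and this already bounds the confined set.

**Lemma 5 (Uniform size of $\Gamma$).** Let $\lambda<1$, $\epsilon>0$, and $\ln(n/K)\le(\ln(1/\lambda)-\epsilon)d$. There are constants $\kappa\in(0,1)$ and $C_1\ge3$ such that w.h.p. the following holds. For every set $Y$ of at most $Kd$ rows, at most $C_1K$ columns have $(1-\kappa)d$ or more ones in $Y$. In particular, $|\Gamma|\le C_1K$ for every $K$-sparse signal.

It remains to exclude cancellations inside the confined set. The next lemma charges a factor of about $\lambda^d$ to each column on the larger side of a cancellation, and a factor $\mathrm e^{-d}$ to each column on the smaller side.

**Lemma 6 (Probability of a cancellation).** Let $0<\delta<1/2$. Fix $h\ne0$ with $k_1$ nonzero entries of one sign and $k_2\ge k_1$ of the other, all of modulus at least 1. The probability that $|(Ah)_i|<1/2$ for all but at most $\delta m$ rows is at most

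$$\binom m{\lfloor\delta m\rfloor}\mathrm e^{\delta m}(\mathrm e\sqrt d)^{k_2}\Big(\frac{k_1d+\delta m}{m-d}\Big)^{k_2d}\mathrm e^{-k_1d}.$$

*Proof of Lemmas 5 and 6:* See Appendix E.

**Theorem 2 (Uniform threshold).** Assume (3) and fix $\epsilon>0$.

(a) Let $1/\mathrm e\le\lambda<1$ and $\ln(n/K)\le(\ln(1/\lambda)-\epsilon)d$. Then w.h.p. every $K$-sparse $x\ge0$ and every $\hat x\ge0$ satisfy

$$\|\hat x-x\|_1\le\frac Cd\|A(\hat x-x)\|_1,\tag{10}$$

where $C=C(\lambda,\epsilon)$.

(b) Let $\lambda\le1/2$ and $\ln(n/K)\ge(\ln(1/\lambda)+\epsilon)d$. Then w.h.p. some $K$-sparse $x\ge0$ is not the only non-negative solution of (1).

*Proof:* See Appendix F.

Taking $\lambda=1/\mathrm e$ and using Lemma 5 and Sec. II gives the following.

**Corollary 2.** Assume (3) with $\lambda=1/\mathrm e$, and fix $\epsilon>0$. If $m\ge(\mathrm e+\epsilon)K\ln(n/K)$, then w.h.p. BP and Algorithm 1 recover every non-negative $K$-sparse signal. Algorithm 1 then uses $O(K)$ iterations, each of which examines $O(K)$ columns. If $m\le(\mathrm e-\epsilon)K\ln(n/K)$, then w.h.p. some such signal is not the unique minimizer of (2).

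### E. Recovery in the Noisy Linear System

Suppose now that $y=Ax+v$, where $v$ is arbitrary.

**Corollary 3 (Stability).**

(a) On the event of Theorem 1(a), let $x$ have the given sign pattern and let $\Delta\ge\|v\|_1$. If $\hat x$ minimizes $\|x'\|_1$ subject to $\|y-Ax'\|_1\le\Delta$, then $\|\hat x-x\|_1\le2C\Delta/d$.

(b) On the event of Theorem 2(a), let $x\ge0$ be arbitrary, and let $x^{(K)}$ retain its $K$ largest entries. If $\hat x$ minimizes $\|y-Ax'\|_1$ over $x'\ge0$, then

$$\|\hat x-x\|_1\le(2C+1)\|x-x^{(K)}\|_1+\frac{2C}d\|v\|_1.$$

*Proof:* In (a), $\|\hat x\|_1\le\|x\|_1$ and $\|A(\hat x-x)\|_1\le2\Delta$, so (8) applies. In (b),

$$\|A(\hat x-x^{(K)})\|_1\le2\|y-Ax^{(K)}\|_1\le2d\|x-x^{(K)}\|_1+2\|v\|_1,$$

and we apply (10) to $x^{(K)}$. ∎

## IV. Numerical Results

Table I evaluates the rapidly convergent series (6) and (7). No simulation is involved.

**Table I.** The constant $c(\lambda,\alpha)$ in (9). The Gaussian value is 2.

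| Load $\lambda$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Non-negative, $\alpha=1$ | 2.58 | 1.99 | 1.74 | 1.76 | 1.88 |
| Balanced, $\alpha=1/2$ | 2.35 | 1.99 | 1.95 | 1.98 | 1.99 |

### A. Comparison with Gaussian Matrices

For balanced signs, the tabulated constants with $\lambda\ge1/2$ are within 3% of the Gaussian value. This may explain why the difference is hard to see in experiments. For non-negative signals the difference is larger, but it vanishes at high load. Indeed, the expansion $t\ln t=(t-1)+(t-1)^2/2+O(|t-1|^3)$ gives $c(\lambda,1)\to2$ as $\lambda\to\infty$.

### B. Choice of the Column Degree

Numerically, $c(\lambda,1)$ is smallest near $\lambda=4/3$. At this load the threshold for a fixed non-negative signal is

$$m\approx1.724\,K\ln(n/K),\qquad d\approx2.30\ln(n/K).$$

For uniform recovery, Theorem 2 shows that $\lambda=1/\mathrm e$ is the best load in $(0,1/2]$, because it maximizes $\lambda\ln(1/\lambda)$. At the threshold this gives $d\approx\ln(n/K)$.

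## V. Conclusion

At constant load and large column degree, the threshold of BP for sparse random combinatorial matrices is determined by the entropy of the row profile of the support. A suitable degree gives a strictly lower threshold than a Gaussian matrix does. For loads in $[1/\mathrm e,1/2]$, the worst-case rate $\ln(1/\lambda)$ at which the confined set removes columns is exactly the exponent for uniform non-negative recovery.

The constant $d_0$ is not explicit, and we have not treated small degrees or loads that tend to zero or infinity. The uniform threshold for signed signals, and for non-negative signals at other loads, is not determined here.

## Appendix A: The Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* (a) A column meets a given row with probability $p$, and it meets two given rows with probability at most $p^2$. We have $Kp\to\lambda$ and $Kp^2\to0$. Hence, for $i\ne i'$, the pair $(L(i),L(i'))$ converges in law to two independent copies of the Poisson pair $L$, and each of its moments stays bounded. Chebyshev's inequality gives the convergence of averages.

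For each $\delta>0$, the probability that some row has $|L(i)|\ge\delta K$ is at most $m2^Kp^{\delta K}$. This tends to zero because $m=O(K2^K)$ and $p\to0$.

(b) We may assume $|\phi|\le1$. Let $X_j$ be the inner average, and let $Z$ be the whole sum. Condition on $A_j$, where $j\in\Omega_s$, and apply the two-row limit above to the other $K-1$ columns. With $e_s$ the unit vector in coordinate $s$, we get

$$\mathbf E[X_j]\to\mathbf E[\phi(L+e_s)]=\mathbf E[\ell_s\phi],\qquad\operatorname{Var}X_j\le1/d+o(1).$$

Thus $\mathbf E[Z]\le(d^{-1/2}+o(1))K$.

Resampling one column changes $Z$ by at most $2+(2/d)\sum_iL'(i)$. Here the sum runs over the at most $2d$ old and new rows of that column, and $L'(i)$ counts the other support columns in row $i$. This bound has a bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}Z=O(K)$, so (b) holds when $d_0\ge4/\delta^2$. ∎

*Proof of Lemma 2:* We use the following fact ([5]; [15, Thm. 13.11]). Suppose that $\gamma<1/6$ and $|\mathcal N(J)|\ge(1-\gamma)d|J|$ for all $|J|\le2k$. Then, for $|S|\le k$,

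$$\|h_S\|_1\le\frac{2\gamma}{1-4\gamma}\|h_{S^c}\|_1+\frac{\|Ah\|_1}{(1-4\gamma)d}.$$

It therefore suffices to prove this expansion for $\gamma=\min\{\theta,1\}/8$ and $|J|\le2\eta K$.

Expose the ones of $k$ columns one at a time. Each falls in an already covered row with conditional probability at most $kd/(m-d)\le2\lambda k/K$. The probability that some set of $k$ columns fails to expand is thus at most

$$\Big[\frac{\mathrm eK}k\,(2\mathrm e^r)^d\Big(\frac{2\lambda k}K\Big)^{\gamma d}\Big]^k.$$

Choose $\eta$ so that $2\mathrm e^r(4\lambda\eta)^{\gamma/2}\le1$ and $8\mathrm e\lambda^2\eta\le1/2$, and let $d_0\ge4/\gamma$. The bound is then at most $(4\mathrm e\lambda^2k/K)^k$. Its sum over $1\le k\le2\eta K$ tends to zero. ∎

## Appendix B: The Proof of Lemma 3

Formula (6) is the definition, and its value is positive and finite. For $\alpha<1$, the choice $\omega_+=1$, $g_+=\ell_+$, $g_-=1$ shows that $D$ is finite. If $D=0$, Pinsker's inequality gives $g_\pm\to1$ in $L^1$ along a minimizing sequence. Then $\omega_+(1-\ell_+)=\omega_-(1-\ell_-)$ for some weights, which is impossible for independent nonconstant variables.

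Let $\alpha=1/2$. Since $\mathbf E|V|<1$, the number $\rho$ exists and is unique. Put $f=\operatorname{arsinh}(V/\rho)$ and

$$g^*_\pm=\sqrt{\rho^2+V^2}\pm V=\rho\,\mathrm e^{\pm f}.$$

These are densities, and they satisfy (5) with equal weights because $\ell_+-\ell_-=2V$. By symmetry, both have entropy $\ln\rho+\mathbf E[Vf]$.

For any feasible choice, Gibbs' inequality gives $H(g_\pm)\ge\mathbf E[g_\pm\ln g_\pm^*]=\ln\rho\pm\mathbf E[g_\pm f]$. Hence, by (5),

$$\omega_+H(g_+)+\omega_-H(g_-)\ge\ln\rho+\mathbf E[(\omega_+\ell_+-\omega_-\ell_-)f]=\ln\rho+\mathbf E[Vf].$$

The last step uses $\mathbf E[\ell_+f]=-\mathbf E[\ell_-f]=\mathbf E[Vf]$. ∎

## Appendix C: The Proof of Lemma 4

Write $D=D(L)$. In this appendix, $o(1)$ denotes a quantity that is w.h.p. smaller than any prescribed constant, uniformly in $z$, once $d_0$ is large enough.

*Step 1: Choice of densities.* We choose a nonempty set $\Sigma$ of signs, positive weights $(\omega_s)_{s\in\Sigma}$ with sum 1, and a finitely supported function $W$ of $L$ with mean zero. They will have these properties:

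- $W=0$ if $|\Sigma|=1$;
- for $s\in\Sigma$, the function $g_s=\ell_s+W/\omega_s$ is a density that is positive wherever $W\ne0$;
- $H(g_s)<D+\epsilon/4$ for $s\in\Sigma$.

If $H(\ell_s)<D+\epsilon/4$ for some $s$, take $\Sigma=\{s\}$. Otherwise, a nearly optimal choice in (4) has both weights positive, and the common value $W$ of the two sides of (5) is not identically zero. Restrict $W$ to a large finite set. Multiply its positive and negative parts by factors slightly below 1 that restore mean zero. Each new density lies between $\ell_s$ and the old density, strictly so where the new $W$ is nonzero. Dominated convergence preserves the entropy bound.

We have $\mathbf E[g_s^2]<\infty$, so $(\mathbf E[g_s^{1+t}]-1)/t\to H(g_s)$ as $t\downarrow0$. We can therefore fix $t\in(0,1)$ and then $\delta\in(0,1/4)$ such that, for all $s\in\Sigma$ and all $d$,

$$(1+\delta)^{1+t}\mathbf E[g_s^{1+t}]-1<t\Big(D+\frac\epsilon4\Big),\qquad\binom{\lfloor(1+2\delta)d\rfloor}d\le\mathrm e^{\epsilon d/4}.\tag{11}$$

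*Step 2: Removal of extreme rows.* Given $z$, put $u^s=\mathbf 1/d-sz$. Then $A_j^Tu^s=0$ for $j\in\Omega_s$, and the event $s\,a^Tz\ge1$ is the event $a^Tu^s\le0$.

Let $T$ consist of the $\lceil m/d^3\rceil$ rows with the smallest values of $\min_{s\in\Sigma}u^s_i$, and let $-M$ be the largest of these values. Thus $u^s_i\ge-M$ for $i\notin T$ and $s\in\Sigma$.

At most $\sum_{i\in T}|L(i)|$ support columns meet $T$. If $|T|=1$, this number is $o(K)$ by Definition 2. Otherwise $|T|\le2m/d^3$, and the Cauchy–Schwarz inequality bounds it by $O(\sqrt{m|T|})=O(K/\sqrt d)$. Delete these columns, and let $U$ be the union of $T$ and their supports. Then $|U|=o(m)$.

For $s\in\Sigma$, let $b^s$ be the average of the remaining columns in $\Omega_s$. It vanishes on $T$ and satisfies $(b^s)^Tu^s=0$, so $M\ge0$. Outside $U$ we have $b_i^s=(1+o(1))\,p\,\ell_s(L(i))$. On $U$, the same expression is an upper bound.

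Set $w_i=pW(L(i))$ outside $U$ and $w_i=0$ on $U$. If $W\ne0$, multiply the positive entries of $w$ by a common factor so that $\sum_iw_i=0$. This factor is $1+o(1)$. Define $q^s=b^s+w/\omega_s$. By Step 1 and Definition 2, $q^s$ is non-negative, vanishes on $T$, has sum $d$, and satisfies

$$\max_iq_i^s=o(1),\qquad\frac1m\sum_i\Big(\frac{q_i^s}p\Big)^2=O(1),\qquad\frac1m\sum_i\Big(\frac{q_i^s}p\Big)^{1+t}\le\mathbf E[g_s^{1+t}]+o(1).\tag{12}$$

In the last sum, the rows of $U$ contribute $o(1)$ by Hölder's inequality. Since either $w=0$ or $\sum_{s\in\Sigma}u^s=2\cdot\mathbf 1/d$, we also have the exact identity

$$\sum_{s\in\Sigma}\omega_s(q^s)^Tu^s=w^T\sum_{s\in\Sigma}u^s=0.\tag{13}$$

*Step 3: A tilted vector violates the certificate.* For $\pi\in[0,1]^m$, let $\mathbb P_\pi$ be the law of a vector $\xi$ with independent Bernoulli$(\pi_i)$ entries. We claim that there are $s\in\Sigma$ and $T'\subseteq T$ such that

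$$\mathbb P_\pi\{\xi^Tu^s\le0\}\ge d^{-4}\quad\text{for}\quad\pi=(1+\delta)q^s+p\mathbf 1_{T'}.\tag{14}$$

Let $Y_s$ denote $\xi^Tu^s$ when the mean vector is $(1+\delta)q^s$. Suppose that (14) fails with $T'=\emptyset$ for every $s\in\Sigma$. Since $Y_s\ge-M\|\xi\|_1$ and $\mathbf E\|\xi\|_1^2\le4d^2$, the Cauchy–Schwarz inequality gives $\mathbf E[Y_s]_-\le2M/d$. By (13), $\omega_s\mathbf E[Y_s]_+\le2M/d$ for each $s\in\Sigma$. In particular $M>0$, and Markov's inequality gives $\mathbb P\{Y_s\le M\}\ge1/2$ for large $d_0$.

Choose $s\in\Sigma$ for which $T'=\{i\in T:u_i^s\le-M\}$ contains at least half of $T$. Then $p|T'|\ge d^{-2}/2$. Under $\mathbb P_\pi$, some entry in $T'$ equals 1 with probability at least $d^{-2}/4$, independently of the other entries. Such entries lower $\xi^Tu^s$ by at least $M$. Hence $\mathbb P_\pi\{\xi^Tu^s\le0\}\ge d^{-2}/8$, which proves (14).

We have $(1+\delta)d\le\sum_i\pi_i\le(1+\delta)d+1$. By (14) and the Chernoff bound, the event

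$$\mathcal B=\{\xi^Tu^s\le0,\ \ d\le\|\xi\|_1\le(1+2\delta)d\}$$

satisfies $\mathbb P_\pi(\mathcal B)\ge d^{-4}/2$ for large $d_0$.

*Step 4: Return to the uniform law.* Let $\mathbb P_p$ have all means equal to $p$. Hölder's inequality gives

$$\mathbb P_\pi(\mathcal B)^{1+t}\le\mathbb P_p(\mathcal B)^t\prod_i\Big[p\Big(\frac{\pi_i}p\Big)^{1+t}+(1-p)\Big(\frac{1-\pi_i}{1-p}\Big)^{1+t}\Big].$$

Apply $\tau^{1+t}\le1+(1+t)(\tau-1)+t(\tau-1)^2$, valid for $\tau\ge0$, to the second term of each factor. Since $\sum_i\pi_i\ge d$, the logarithm of the product is at most

$$d\Big[\frac1m\sum_i(\pi_i/p)^{1+t}-1\Big]+2\sum_i(\pi_i-p)^2.$$

By (11) and (12), this is at most $td(D+\epsilon/4+o(1))$. Therefore $\mathbb P_p(\mathcal B)\ge\mathrm e^{-(D+\epsilon/2)d}$ for large $d_0$.

The support of each $\xi\in\mathcal B$ contains $d$ rows on which $u^s$ has non-positive sum, namely those with the smallest values. Under $\mathbb P_p$, given $\|\xi\|_1=k$, the expected number of such $d$-subsets is $\binom kd\mathbb P_a\{a^Tu^s\le0\}$. By (11),

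$$\mathbb P_p(\mathcal B)\le\mathrm e^{\epsilon d/4}\,\mathbb P_a\{a^Tu^s\le0\},$$

and the lemma follows. ∎

## Appendix D: The Proof of Theorem 1

*Part (a).* We may assume $\epsilon<D$. Put $r=D-\epsilon/2$.

*Step 1: A separating function.* The set $\mathcal G$ of densities with $H(g)\le r$ is convex. It is compact in $L^1$, because on a countable space a sublevel set of relative entropy is tight and closed. Hence $\mathcal C=\operatorname{conv}(\mathcal G\cup-\mathcal G)$ is compact.

Let $\mathcal L$ be the line $\{\omega\ell_+-(1-\omega)\ell_-:\omega\in\mathbb R\}$, or the point $\ell_+$ when $\alpha=1$. If $\omega'g_+-(1-\omega')g_-\in\mathcal C$ equals the point of $\mathcal L$ with parameter $\omega$, taking expectations gives $\omega'=\omega$. This would imply $D\le r$. Thus $\mathcal C$ and $\mathcal L$ are disjoint.

By the Hahn–Banach theorem, there is a bounded function $f$ of $L$ with $\sup_{g\in\mathcal C}\mathbf E[gf]<\inf_{g\in\mathcal L}\mathbf E[gf]$. The left side is non-negative, and a linear functional that is bounded below on a line is constant on it. After rescaling, there is $\kappa\in(0,1/2]$ such that

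$$\mathbf E[\ell_sf]=s\ \text{ whenever }\lambda_s>0,\qquad|\mathbf E[gf]|\le1-2\kappa\ \text{ for }g\in\mathcal G.\tag{15}$$

For each sign $s$ there is $t>0$ with

$$r+\ln\mathbf E[\mathrm e^{stf}]<t(1-\kappa).\tag{16}$$

To see this, let $g_t=\mathrm e^{stf}/\mathbf E[\mathrm e^{stf}]$. Its entropy $H(g_t)=st\,\mathbf E[g_tf]-\ln\mathbf E[\mathrm e^{stf}]$ is continuous and vanishes at $t=0$. If $H(g_t)=r$ for some $t$, then (15) gives (16). Otherwise $g_t\in\mathcal G$ for all $t$, so $\ln\mathbf E[\mathrm e^{stf}]\le t(1-2\kappa)$, and any $t>r/\kappa$ works.

*Step 2: An approximate certificate.* Put $F=\sup|f|$, $\beta=\mathrm e^{-\lambda}/2$, $\delta=\kappa\beta/8$, and $\theta=\delta/(F+2)$. Take $\eta$ from Lemma 2. Define $z_i=f(L(i))/d$ and $\sigma_j=\operatorname{sign}(x_j)$.

Call $j\notin\Omega$ *good* if $|A_j^Tz|\le1-\kappa$. Call $j\in\Omega$ *good* if $|A_j^Tz-\sigma_j|\le\delta$ and at least $\beta d$ of its rows meet no other support column. Let $B$ be the set of all remaining indices.

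Apply Lemma 1(b) to $f$ and to the indicator of $L_++L_-=1$. The limiting averages are $\sigma_j$ and $\mathrm e^{-\lambda}$, respectively. It follows that $|B\cap\Omega|\le\eta K/2$ w.h.p.

For $j\notin\Omega$, Hoeffding's comparison of sampling with and without replacement [16] gives

$$\mathbb P\{sA_j^Tz>1-\kappa\mid A_\Omega\}\le\mathrm e^{-t(1-\kappa)d}\Big(\frac1m\sum_i\mathrm e^{stf(L(i))}\Big)^d.$$

By Lemma 1(a) and (16), this is w.h.p. at most $\mathrm e^{-rd}$. Given such an $A_\Omega$, the variable $|B\setminus\Omega|$ is binomial with mean at most $2K\mathrm e^{-\epsilon d/2}\le\eta K/4$. Thus $|B|\le\eta K$ w.h.p.

*Step 3: The error bound.* Let $h=\hat x-x$ and $R=\|Ah\|_1/d$. Since $|z^TAh|\le FR$,

$$\begin{aligned}\|\hat x\|_1-\|x\|_1&\ge\sum_{j\in\Omega}\sigma_jh_j+\|h_{\Omega^c}\|_1\\&\ge\kappa\|h_{\Omega^c}\|_1-\delta\|h\|_1-(F+1)\|h_B\|_1-FR.\end{aligned}$$

The rows that meet exactly one support column give

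$$\beta\|h_{\Omega\setminus B}\|_1\le\frac1d\|A_\Omega h_\Omega\|_1\le R+\|h_{\Omega^c}\|_1.$$

Hence $2\|h_{\Omega^c}\|_1\ge\beta\|h\|_1-\|h_B\|_1-R$. Lemma 2 gives $\|h_B\|_1\le\theta\|h\|_1+2R$. Combining these inequalities, we obtain

$$\|\hat x\|_1-\|x\|_1\ge\frac{\kappa\beta}4\|h\|_1-(3F+5)R,$$

which proves (8).

*Part (b).* We use two known facts.

- If $x$ is the unique minimizer of (2), there is $z$ with $A_j^Tz=\operatorname{sign}(x_j)$ for $j\in\Omega$ and $|A_j^Tz|<1$ for $j\notin\Omega$ [15, Thms. 4.26 and 4.30].
- Draw $N\ge\max\{m+1,8/\tau\}$ independent points from any law on $\mathbb R^m$. By the $\varepsilon$-net theorem [17], the probability that some closed half-space of measure at least $\tau$ contains none of them is at most

$$2\Big(\frac{2\mathrm eN}{m+1}\Big)^{m+1}2^{-\tau N/2}.\tag{17}$$

Apply the second fact to $N=\lfloor K\mathrm e^{(D+\epsilon)d}/2\rfloor$ fixed columns outside $\Omega$, with $\tau=\mathrm e^{-(D+\epsilon/2)d}$. We have $\tau N\ge K\mathrm e^{\epsilon d/2}/3$, whereas $(m+1)\ln(2\mathrm eN/(m+1))=O(Kd^2)$. Thus (17) tends to zero when $d_0$ is large.

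If some $x$ with the given sign pattern were the unique minimizer, the two half-spaces $\{\xi:s\,\xi^Tz\ge1\}$ would contain none of these columns. By Lemmas 1 and 4, w.h.p. one of the two has measure at least $\tau$, whatever $z$ is. This is a contradiction. ∎

## Appendix E: The Proofs of Lemmas 5 and 6

*Proof of Lemma 5:* Put $r=\ln(1/\lambda)-\epsilon$. A random column has at least $(1-\kappa)d$ ones in a given $Y$ with probability at most

$$\binom d{\lfloor\kappa d\rfloor}\Big(\frac{Kd}m\Big)^{(1-\kappa)d}.$$

For small $\kappa$ and large $K$, this is at most $\mathrm e^{-(r+\epsilon/2)d}$. Take an integer $C_1\ge\max\{3,2/(\epsilon\lambda)\}$. The probability that some $Y$ has $C_1K$ such columns is at most

$$2^m\binom n{C_1K}\mathrm e^{-(r+\epsilon/2)C_1Kd}\le2^m\mathrm e^{-\epsilon C_1Kd/2}\to0.$$

For the last assertion, take $Y=\operatorname{supp}(y)$. ∎

*Proof of Lemma 6:* Let $S_1$ and $S_2$ index the two sign classes, with sizes $k_1$ and $k_2$. Condition on the columns in $S_1$, and put $Y=\mathcal N(S_1)$. Call row $i$ *balanced* if $|(Ah)_i|<1/2$. Fix a set $B$ of $\lfloor\delta m\rfloor$ rows, and let $\mathcal F$ be the event that every row outside $B$ is balanced.

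On $\mathcal F$, every column in $S_2$ is supported in $Y\cup B$. Put $\nu=|Y\cup B|$; we may assume $\nu\ge d$. We compare with an array indexed by $(Y\cup B)\times S_2$ whose entries are independent Poisson variables of mean $d/\nu$. A binary column with $d$ ones in $Y\cup B$ has probability $\binom md^{-1}$ in the original model and $\mathrm e^{-d}(d/\nu)^d$ in the Poisson model. Since $d!\le\mathrm e\sqrt d\,(d/\mathrm e)^d$, the ratio of these probabilities is at most $\mathrm e\sqrt d\,(\nu/(m-d))^d$.

In the Poisson model the rows are independent. The contribution of $S_2$ to a row has modulus $X_1+\dots+X_N$. Here $N$ is Poisson, and the $X_l\ge1$ are i.i.d. and independent of $N$. A row of $Y$ is balanced only if this sum lies in a given open interval of length 1 whose center is at least 1. The partial sums of $(X_l)$ lie in that interval for at most one index, and that index is not 0. Conditioning on $(X_l)$ shows that the row is balanced with probability at most

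$$\max_{l\ge1}\mathbb P\{N=l\}\le\max_{l\ge1}\frac{l^l\mathrm e^{-l}}{l!}=\frac1{\mathrm e}.$$

Since $|Y\setminus B|\ge\nu-\delta m$, we get

$$\mathbb P\{\mathcal F\mid A_{S_1}\}\le(\mathrm e\sqrt d)^{k_2}\Big(\frac\nu{m-d}\Big)^{k_2d}\mathrm e^{-\nu+\delta m}.$$

We have $\nu\le k_1d+\delta m$, and the function $\nu\mapsto\nu^{k_2d}\mathrm e^{-\nu}$ increases on $[0,k_1d]$ because $k_1\le k_2$. Treating $\nu\le k_1d$ and $\nu>k_1d$ separately gives

$$\nu^{k_2d}\mathrm e^{-\nu}\le(k_1d+\delta m)^{k_2d}\mathrm e^{-k_1d}.$$

A union bound over $B$ completes the proof. ∎

## Appendix F: The Proof of Theorem 2

*Part (a).* We may assume that $r=\ln(1/\lambda)-\epsilon$ is positive. The vector $h=x-\hat x$ has at most $K$ positive entries. By homogeneity, it suffices to find $c_0>0$ such that w.h.p. no vector with at most $K$ positive entries satisfies

$$\|h\|_1=K,\qquad\|Ah\|_1\le c_0Kd.\tag{18}$$

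*Step 1: Constants.* Take $\kappa$ and $C_1$ from Lemma 5, and take $\eta$ from Lemma 2 with $\theta=1/4$. Choose $\delta\in(0,1/2)$ so small that, for large $K$,

$$(\lambda+2\delta)\mathrm e^r\le\mathrm e^{-\epsilon/2},\qquad\binom m{\lfloor\delta m\rfloor}\mathrm e^{\delta m}\le\mathrm e^{\epsilon\eta Kd/4}.\tag{19}$$

Put

$$\zeta=\frac\delta8,\qquad t_1=\frac1{4C_1},\qquad t_0=t_1\mathrm e^{-C_1/\zeta},\qquad c_0=\zeta\kappa t_0.$$

None of these constants depends on $d$.

*Step 2: Confinement.* Assume the conclusions of Lemmas 2 and 5, and let $h$ satisfy (18). Let $Y$ be the set of rows covered by the columns with $h_j>0$. Let $\Gamma'$ be the set of columns with at least $(1-\kappa)d$ ones in $Y$. Then $|\Gamma'|\le C_1K$. No cancellation occurs in the rows outside $Y$, so

$$\kappa d\sum_{j\notin\Gamma'}|h_j|\le\|Ah\|_1\le c_0Kd.\tag{20}$$

More than $\eta K$ indices $j\in\Gamma'$ have $|h_j|\ge t_1$. Otherwise, by Lemma 2, these entries would have total modulus at most $(1/4+3c_0)K$. The other entries in $\Gamma'$ contribute at most $K/4$, and those outside $\Gamma'$ contribute at most $c_0K/\kappa$. The total would be less than $K$.

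*Step 3: Discretization.* Each nonzero entry contributes at most 1 to the integral

$$\int_{t_0}^{t_1}\sum_{j\in\Gamma':\,|h_j|<t}|h_j|\,\frac{\mathrm dt}{t^2},$$

so the integral is at most $C_1K$. Since $\ln(t_1/t_0)=C_1/\zeta$, there is $t\in[t_0,t_1]$ for which the sum is at most $\zeta tK$.

Form $h'$ by keeping only the entries $j\in\Gamma'$ with $|h_j|\ge t$, dividing them by $t$, and rounding them away from zero to multiples of $\zeta/C_1$. By (20) and the choice of $t$, we have $\|h'-h/t\|_1\le3\zeta K$. Hence

$$\|Ah'\|_1\le4\zeta Kd\le\delta m/2.$$

Thus $|(Ah')_i|<1/2$ for all but at most $\delta m$ rows.

The vector $h'$ has $k\ge\eta K$ nonzero entries, all of modulus at least 1, and at most $K$ of them are positive. Moreover, $(C_1/\zeta)h'$ is an integer vector with $\ell_1$ norm $O(K)$. On a given support there are therefore at most $C_2^k$ candidates for $h'$, where $C_2$ is a constant.

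*Step 4: Union bound.* For a fixed candidate, the smaller sign class has $k_1\le K$ entries. For large $K$, we have $(k_1d+\delta m)/(m-d)\le\lambda+2\delta$. Because $\mathrm e^{-1}\le\lambda$, Lemma 6 and (19) bound the probability of the event in Step 3 by

$$\mathrm e^{\epsilon kd/4}(\mathrm e\sqrt d)^k(\lambda+2\delta)^{kd}\le(\mathrm e\sqrt d)^k\mathrm e^{-(r+\epsilon/4)kd}.$$

There are at most $\binom nk\le(\mathrm e/\eta)^k\mathrm e^{rkd}$ supports of size $k$. The total probability is at most

$$\sum_{k\ge\eta K}\Big(\frac{\mathrm e^2C_2}\eta\sqrt d\,\mathrm e^{-\epsilon d/4}\Big)^k,$$

which tends to zero when $d_0$ is large. This proves (10) with $C=1/c_0$.

*Part (b).* Scan the first $\lfloor n/2\rfloor$ columns, and keep a column if it is disjoint from all those already kept. Stop when $K$ columns have been kept. Before that time, each column is kept with conditional probability at least

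$$(1-Kd/m)^d\ge\lambda^d\mathrm e^{-\epsilon d/2}$$

for large $K$, because $\lambda\le1/2$. Since $n\ge K\lambda^{-d}\mathrm e^{\epsilon d}$, comparison with a binomial variable shows that w.h.p. we obtain a set $\Omega$ of $K$ disjoint columns.

Let $x$ be the indicator vector of $\Omega$. The matrix $A_\Omega$ has the limiting profile $L_+\sim\mathrm{Bernoulli}(\lambda)$, $L_-=0$, for which $D(L)=\ln(1/\lambda)$. Now repeat the proof of Theorem 1(b), using Lemma 4 for this profile and applying (17) to columns from the second half of $A$. It shows that w.h.p. $x$ is not the unique minimizer of (2). By Sec. II-A, equation (1) then has another non-negative solution. ∎
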